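# A Law of Inertia for the Γ-Lanczos and ΓQR Algorithms on Definite Bethe–Salpeter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Γ-Lanczos and ΓQR algorithms for the Bethe–Salpeter eigenvalue problem produce a tridiagonal form together with signs $\delta_1,\dots,\delta_n$, on which Sylvester's law of inertia places no restriction. We show that for a definite matrix these signs obey a different law of inertia. Whenever the Γ-Lanczos process runs to completion, the number of negative signs equals the number of negative eigenvalues of a Pick matrix formed from the starting vector. This number is conserved by every ΓQR step that does not break down; for indefinite matrices it need not be. Definite unreduced tridiagonal matrices with all signs positive turn out to behave like Jacobi matrices. Their eigenvalues are simple and interlace strictly, and their spectral data are characterized by a Nevanlinna–Pick condition. On this class, in exact arithmetic, the ΓQR iteration cannot break down for any nonsingular choice of shifts, the accumulated transformation has condition number at most $2n$ times that of the underlying positive definite matrix, and a Wilkinson-type shift converges for every input.

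**Keywords:** Bethe–Salpeter eigenvalue problem, Γ-Lanczos algorithm, ΓQR algorithm, inertia, Pick matrix

## 1. Introduction

This paper is concerned with the Bethe–Salpeter eigenvalue problem (BSEP)

$$
\mathscr Hx\equiv\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix}x=\lambda x,\qquad A^H=A,\quad B^T=B\in\mathbb C^{n\times n}. \tag{1.1}
$$

It describes electron–hole excitations and the normal modes of quadratic bosonic systems. The problem is called *definite* if $\Gamma_0\mathscr H$ is positive definite, where $\Gamma_0=\operatorname{diag}(I_n,-I_n)$. This is the usual case in applications. Structure-preserving solvers for it can be found in [1, 2, 3].

Li, Li and Lin [4] introduced the ΓQR algorithm for real $A$ and $B$. Guo, Li and Zhou [5] extended it to (1.1) and developed the companion Γ-Lanczos algorithm. Both methods use matrices $Q$ with

$$
Q^H\Gamma_0Q=\operatorname{diag}(D,-D),\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_n),\quad \delta_j=\pm1,
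$$

to bring $\mathscr H$ to a tridiagonal form. The signs emerge during the computation and may change at each ΓQR step. Either algorithm can break down, even on a definite problem, and the convergence theorem of [5] assumes that all the required factorizations exist.

We ask what the signs $\delta_j$ count. Sylvester's law gives no information, since $\operatorname{diag}(D,-D)$ has the same inertia for every $D$. Indeed, exchanging columns $j$ and $n+j$ of $Q$ reverses $\delta_j$, and only the tridiagonal form prevents such exchanges. For definite problems we prove the following.

1. If the Γ-Lanczos process completes, the number of negative signs is the negative index of an explicit Pick matrix (Theorem 3.4). For a simple spectrum and suitable polynomially filtered starting vectors, it is the number of zeros of the filter in the right half-plane (Theorem 3.6).
2. The ΓQR iteration conserves this number. The only signatures that rule out breakdown by themselves are $D=\pm I$ (Theorem 5.1).
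3. Unreduced tridiagonal matrices with $D=I$ have simple, strictly interlacing eigenvalues and a complete inverse spectral theory (Section 4).
4. On these matrices the accumulated ΓQR transformations are bounded independently of the shifts, and a deterministic shift converges globally (Theorems 5.3 and 5.4).

Some earlier work is closely related. In real coordinates the ΓQR factorization is a variant of the SR factorization [6], whose existence is governed by Pfaffians [7]. On the usual $J$-tridiagonal form, where neighbouring $2\times2$ blocks are coupled with rank one, the SR algorithm reduces to the HR algorithm [8, 7], and Sylvester's law applies. In the form of [4, 5] the coupling has rank two, and that reduction is not available. The general convergence theory of such algorithms [9] makes assumptions on the condition numbers of the accumulated transformations. For our class we prove a bound on them.

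The positive eigenvalues of a definite BSEP are symplectic eigenvalues. When one mode is deleted, the general interlacing theorem gives $\lambda_j\le\widehat\lambda_j\le\lambda_{j+2}$ [10]; see also [11]. We obtain $\lambda_j<\widehat\lambda_j<\lambda_{j+1}$ for an end mode when $D=I$. Multiplicity bounds in terms of zero patterns are developed in [12], whereas here the signs decide the matter. For real tridiagonal matrices with $D=I$, simplicity of the spectrum also follows from the theory of oscillatory matrices [13], but that argument does not cover complex entries.

Section 2 fixes the definitions. Section 3 proves the law of inertia, Section 4 treats the spectral theory, and Section 5 the ΓQR algorithm. Examples are given in Section 6 and conclusions in Section 7. Exact arithmetic is assumed throughout.

**Notations.** We write $e_j$ for the $j$-th unit vector, $\Pi=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}$, and $x^\#=\Pi\overline x$. For a Hermitian matrix $P$, the number of negative eigenvalues is $\nu(P)$, and $P_S$ is the principal submatrix with index set $S$. The spectral condition number is denoted by $\kappa_2$.

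## 2. Definitions and Preliminaries

A *signature* is a diagonal $n\times n$ matrix $D$ with diagonal entries $\pm1$. Let $\Gamma=\operatorname{diag}(D,-D)$. For all $x,y$,

$$
(x^\#)^H\Gamma y^\#=-\overline{x^H\Gamma y},\qquad (x^\#)^H\Gamma x=0 .
$$

A matrix $Q=[q_1,\dots,q_n,q_1^\#,\dots,q_n^\#]$ is *Γ-unitary* if $Q^H\Gamma Q=\operatorname{diag}(D',-D')$ for some signature $D'$.

**Definition 2.1.** A matrix $\mathscr H$ is *$\Pi^-$-Hermitian* with respect to $\Gamma$ if $\Gamma\mathscr H$ is Hermitian and $\mathscr Hx^\#=-(\mathscr Hx)^\#$ for all $x$. It is *definite* if moreover $\Gamma\mathscr H$ is positive definite.

The next result is standard [1]. The case of a general $\Gamma$ reduces to $\Gamma_0$ by exchanging coordinates $j$ and $n+j$ wherever $\delta_j=-1$.

**Proposition 2.2.** *If $\mathscr H$ is definite, there are $X=[x_1,\dots,x_n,x_1^\#,\dots,x_n^\#]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $0<\lambda_1\le\dots\le\lambda_n$, such that*

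$$
X^H\Gamma X=\Gamma_0,\qquad \mathscr HX=X\operatorname{diag}(\Lambda,-\Lambda). \tag{2.1}
$$

*The vectors $x_i$ are unique up to a unitary change of basis in each eigenspace.*

The Γ-Lanczos process [5, Section 4] starts from $q_1=q/|q^H\Gamma q|^{1/2}$. It computes vectors with $q_j^H\Gamma q_j=\delta_j=\pm1$ from

$$
\mathscr Hq_j=\delta_{j-1}\delta_j\beta_{j-1}q_{j-1}+\alpha_jq_j+\gamma_jq_j^\#+\beta_jq_{j+1},\qquad \alpha_j\in\mathbb R,\ \gamma_j\in\mathbb C,\ \beta_j>0, \tag{2.2}
$$

where $\beta_0=0$ and $q_{j+1}$ is Γ-orthogonal to all $q_l,q_l^\#$ with $l\le j$. We allow either sign for $\delta_1$. The process *breaks down* if a vector $z$ to be normalized has $z^H\Gamma z=0$. It *completes* if $q_1,\dots,q_n$ exist. In that case $Q=[q_1,\dots,q_n,q_1^\#,\dots,q_n^\#]$ is Γ-unitary and

$$
T=Q^{-1}\mathscr HQ=\begin{bmatrix}T_{11}&-\overline T_{21}\\T_{21}&-T_{11}\end{bmatrix}. \tag{2.3}
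$$

Here $T_{21}=\operatorname{diag}(\gamma_j)$, and $T_{11}$ is real tridiagonal with diagonal $\alpha_j$, subdiagonal $\beta_j$ and superdiagonal $\delta_j\delta_{j+1}\beta_j$.

By induction, (2.2) gives

$$
\mathscr H^{j-1}q-r_jq_j\in\operatorname{span}\{q_l,q_l^\#:l<j\},\qquad r_j=|q^H\Gamma q|^{1/2}\beta_1\cdots\beta_{j-1}. \tag{2.4}
$$

Thus the process is Gram–Schmidt orthogonalization of the pairs $\mathscr H^{j}q,(\mathscr H^{j}q)^\#$.

**Definition 2.3.** For $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$, let $\mathcal T(D)$ be the set of matrices (2.3), with all $\beta_j>0$, that are definite with respect to $\operatorname{diag}(D,-D)$.

Thus $T\in\mathcal T(D)$ exactly when

$$
M:=\operatorname{diag}(D,-D)\,T=\begin{bmatrix}F&\overline G\\G&F\end{bmatrix} \tag{2.5}
$$

is positive definite, where $G$ is complex diagonal and $F$ is real symmetric tridiagonal with $\delta_{j+1}F_{j+1,j}>0$. For such a $T$, the Γ-Lanczos process started from $e_1$ completes with $q_j=e_j$.

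Call a real polynomial $p$ *admissible* for $T$ if it is even or odd and $p(T)$ is nonsingular. This covers the unshifted step $p(x)=x$ and the quadratic and quartic filters of [5], provided no shift is an eigenvalue. A *ΓQR step* is

$$
p(T)=QR,\qquad R=\begin{bmatrix}R_1&R_2\\\pm\overline R_2&\pm\overline R_1\end{bmatrix},\qquad T'=Q^{-1}TQ=RTR^{-1}. \tag{2.6}
$$

Here $Q$ is Γ-unitary, $R_1$ is upper triangular with positive diagonal, $R_2$ is strictly upper triangular, and the sign is $+$ for even $p$ and $-$ for odd $p$. The step *breaks down* if no such factorization exists.

The following lemma is a form of the implicit theorem in [4, 5].

**Lemma 2.4.** *Let $T$ have the form (2.3) with all $\beta_j>0$, and let $p$ be admissible. The step (2.6) exists if and only if the Γ-Lanczos process for $T$ started from $p(T)e_1$ completes, and both then give the same $Q$. Successive steps with $p_1,\dots,p_m$ amount to one step with $p_1\cdots p_m$.*

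*Proof.* Put $K(q)=[q,\dots,T^{n-1}q,\ q^\#,\dots,(T^{n-1}q)^\#]$, and let $\mathbb U$ be the group of matrices $R$ as in (2.6) with the sign $+$. By (2.4), the process completes with basis $Q$ if and only if $Q$ is Γ-unitary and $K(q)\in Q\,\mathbb U$. In particular $K(e_1)\in\mathbb U$.

With $E=\operatorname{diag}(I,\pm I)$ we have $K(p(T)e_1)=p(T)K(e_1)E$. The map $R\mapsto RK(e_1)E$ sends the triangular factors allowed in (2.6) bijectively onto $\mathbb U$. This proves the first claim. The second follows from $p_2(T)QR=Q\,p_2(T')R$. ∎

## 3. Γ-Lanczos Theory and the Law of Inertia

Throughout this section $\mathscr H$ is definite.

### 3.1. The Pick matrix

**Definition 3.1.** Expand the starting vector as $q=\sum_i(a_ix_i+\overline b_ix_i^\#)$. Its *Pick matrix* is

$$
P=P(\mathscr H,q)=\left[\frac{a_i\overline a_j-b_i\overline b_j}{\lambda_i+\lambda_j}\right]_{i,j=1}^n .
$$

Equivalently, $\Lambda P+P\Lambda=aa^H-bb^H$. A different choice of $X$ changes $P$ by a unitary similarity. For Γ-unitary $Q$ we have $P(Q^{-1}\mathscr HQ,Q^{-1}q)=P(\mathscr H,q)$. For $T\in\mathcal T(D)$ we write $P(T)=P(T,e_1)$.

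We need a determinant identity of the kind that links rational interpolation with Loewner matrices [14].

**Lemma 3.2.** *Let $\lambda_1,\dots,\lambda_k>0$ and $a,b\in\mathbb C^k$. Define the $k\times k$ matrices $V=[\lambda_i^{m-1}]$, $V_-=[(-\lambda_i)^{m-1}]$, $D_a=\operatorname{diag}(a)$ and $D_b=\operatorname{diag}(b)$. Then*

$$
\det\begin{bmatrix}D_aV&D_bV_-\\\overline D_bV_-&\overline D_aV\end{bmatrix}=\prod_{i,j=1}^k(\lambda_i+\lambda_j)\cdot\det\left[\frac{a_i\overline a_j-b_i\overline b_j}{\lambda_i+\lambda_j}\right].
$$

*Proof.* By continuity we may take the $\lambda_i$ distinct and the $a_i$ nonzero. Put $W=V_-V^{-1}$. Since $V_-=V\operatorname{diag}(1,-1,1,\dots)$, we have $W^2=I$. The entry $W_{ij}$ is the value at $-\lambda_i$ of the $j$-th Lagrange polynomial for the nodes $\lambda_l$. Hence $W_{ij}=u_iv_j/(\lambda_i+\lambda_j)$, where $u_i,v_j$ depend only on the nodes.

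Taking a Schur complement, the left side equals

$$
(\det V)^2\det D_a\,\det(\overline D_a-\overline D_bWD_a^{-1}D_bW)=(\det V)^2\det W\,\det(\overline D_aWD_a-\overline D_bWD_b).
$$

This is the Pick determinant times a factor that depends only on the nodes. Setting $a_i=1$, $b_i=0$ and using Cauchy's determinant formula identifies the factor. ∎

Define $\tau_0=1$ and

$$
\tau_k=\sum_{|S|=k}\ \prod_{i,j\in S}(\lambda_i+\lambda_j)\,\det P_S,\qquad k=1,\dots,n. \tag{3.1}
$$

**Theorem 3.3.** *The Γ-Lanczos vectors $q_1,\dots,q_k$ exist if and only if $\tau_1\cdots\tau_k\ne0$. In that case $\tau_k/\tau_{k-1}=\delta_kr_k^2$.*

*Proof.* Work in the basis $X$, so that $\Gamma=\Gamma_0$ and $\mathscr H=\operatorname{diag}(\Lambda,-\Lambda)$. The skew form $\omega(x,y)=\sum_i(x_iy_{n+i}-x_{n+i}y_i)$ satisfies $\omega(x,y^\#)=y^H\Gamma_0x$. Let $K$ have the columns

$$
q,\ q^\#,\ \mathscr Hq,\ (\mathscr Hq)^\#,\ \dots,\ \mathscr H^{k-1}q,\ (\mathscr H^{k-1}q)^\# .
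$$

We evaluate the Pfaffian of their $\omega$-Gram matrix in two ways.

First, it is the value of $\omega^{\wedge k}/k!$ on these columns. Expanding the exterior power gives the minor summation formula [15]: the Pfaffian is the sum, over $|S|=k$, of the minors of $K$ with rows $(i,n+i)_{i\in S}$. After the same permutation of rows and columns, each minor is the determinant in Lemma 3.2. The Pfaffian is therefore $\tau_k$.

Second, suppose that $q_1,\dots,q_{k-1}$ exist. Column operations of determinant one replace the columns of $K$ by $r_jq_j,r_jq_j^\#$ for $j<k$, followed by $w,w^\#$. Here $w$ is $r_{k-1}$ times the next vector to be normalized, or $w=q$ if $k=1$. The Gram matrix is now block diagonal, so

$$
\tau_k=(w^H\Gamma_0w)\prod_{j<k}\delta_jr_j^2 .
$$

Hence $q_k$ exists exactly when $\tau_k\neq0$, and then $w=r_kq_k$. Induction on $k$ finishes the proof. ∎

### 3.2. The law of inertia

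The $\tau_k$ are weighted sums of principal minors, so the classical rules for reading off inertia from minors do not apply to them directly. We argue by deformation.

**Theorem 3.4 (Law of inertia).** *Let $\mathscr H$ be definite, and suppose that the Γ-Lanczos process started from $q$ completes with signs $\delta_1,\dots,\delta_n$. Then $P(\mathscr H,q)$ is nonsingular and*

$$
\#\{j:\delta_j=-1\}=\nu\big(P(\mathscr H,q)\big).
$$

*Proof.* Since $P$ is invariant under Γ-unitary transformations, and only scaled by a positive factor when $q$ is normalized, it suffices to show that $P(T)$ is nonsingular with $\nu(P(T))=\nu(D)$ for $T\in\mathcal T(D)$.

Replace $G$ in (2.5) by $tG$, $0\le t\le1$, to obtain $M_t$ and $T_t$. Both $M_1$ and $M_0=\operatorname{diag}(F,F)$ are positive definite. Hence so is every $M_t$, and $T_t\in\mathcal T(D)$. The process for $T_t$ started from $e_1$ completes, so $\tau_n\ne0$ by Theorem 3.3. For $k=n$ the sum (3.1) has a single term. Therefore $P(T_t)$ is nonsingular for every $t$.

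The eigenvalues of $P(T_t)$ depend continuously on $t$, even where eigenvalues of $T_t$ collide. To see this, let $t_m\to t$, and choose $X_m,\Lambda_m$ as in (2.1). From $X_m^HM_{t_m}X_m=\operatorname{diag}(\Lambda_m,\Lambda_m)$, the $X_m$ are bounded. Along a subsequence, $(X_m,\Lambda_m)$ converges to a decomposition (2.1) of $T_t$, and the coordinates $X_m^{-1}e_1=\Gamma_0X_m^H\Gamma e_1$ converge as well. So the Pick matrices converge along this subsequence to a Pick matrix of $T_t$. The spectrum of the latter does not depend on the choice of $X$, which proves continuity. Consequently $\nu(P(T_t))$ is constant.

It remains to treat $T_0=\operatorname{diag}(DF,-DF)$. Since $F$ is positive definite, $DF$ has a real D-orthogonal eigenbasis $y_i$, with $DFy_i=\mu_iy_i$ and $y_i^TDy_i=\operatorname{sign}\mu_i$. By Sylvester's law, exactly $\nu(D)$ of the $\mu_i$ are negative. In (2.1) we may take $\lambda_i=|\mu_i|$ and

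$$
x_i=\begin{bmatrix}y_i\\0\end{bmatrix}\ \text{ if }\mu_i>0,\qquad x_i=\begin{bmatrix}0\\y_i\end{bmatrix}\ \text{ if }\mu_i<0 .
$$

The lower half of $e_1$ vanishes. Thus $b_i=0$ when $\mu_i>0$, and $a_i=0$ when $\mu_i<0$. Up to a permutation,

$$
P(T_0)=\operatorname{diag}(P_+,-P_-), \tag{3.2}
$$

where $P_-$ has order $\nu(D)$ and both blocks have the form $[c_i\overline c_j/(\lambda_i+\lambda_j)]$. Such matrices are positive semidefinite, because $1/(\lambda_i+\lambda_j)=\int_0^\infty e^{-\lambda_it}e^{-\lambda_jt}\,dt$. They are nonsingular, hence positive definite. So $\nu(P(T_0))=\nu(D)$. ∎

**Corollary 3.5.** *The process completes with all $\delta_j=+1$ if and only if $P(\mathscr H,q)$ is positive definite.*

*Proof.* If $P$ is positive definite, all $\tau_k$ are positive and Theorem 3.3 applies. The converse is contained in Theorem 3.4. ∎

For distinct $\lambda_i$, Pick's theorem [16, Chapter I] restates this condition. It holds exactly when all $a_i\neq0$ and $b_i=\varphi(\lambda_i)a_i$ for some function $\varphi$, analytic in the right half-plane, with $\sup|\varphi|<1$.

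### 3.3. A Routh–Hurwitz theorem

For the following starting vectors the count depends only on a filter polynomial, and not on $\mathscr H$.

**Theorem 3.6.** *Let $\mathscr H$ be definite with simple eigenvalues. Let $v=v^\#$ have a nonzero component along every eigenvector. Put $q=f(\mathscr H)v$, where $f$ is a monic complex polynomial of degree $m\geq1$.*

*(i) If $m=n$ and the process completes, the number of negative signs equals the number of zeros of $f$ in the open right half-plane, counted with multiplicity.*

*(ii) If all zeros of $f$ lie in the open left half-plane, the first $\min(m,n)$ vectors $q_j$ exist and have $\delta_j=+1$.*

*Proof.* Write $v=\sum_i(c_ix_i+\overline c_ix_i^\#)$ and $f(x)=\prod_l(x+\sigma_l)$, and put $f^*(x)=\prod_l(\overline\sigma_l-x)$. Then $a_i=c_if(\lambda_i)$ and $b_i=c_if^*(\lambda_i)$.

We use the telescoping identity behind Hermite's stability test (see [17]). For real $x,y$,

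$$
(x+\sigma)(y+\overline\sigma)-(\overline\sigma-x)(\sigma-y)=2(x+y)\operatorname{Re}\sigma .
$$

Replacing the factors of $f$ by those of $f^*$ one at a time gives

$$
P=Z\operatorname{diag}(2\operatorname{Re}\sigma_l)Z^H,\qquad Z_{il}=c_ig_l(\lambda_i),\qquad g_l(x)=\prod_{j<l}(\overline\sigma_j-x)\prod_{j>l}(x+\sigma_j).
$$

In (i), $P$ is nonsingular and $Z$ is square. Hence $\nu(P)=\#\{l:\operatorname{Re}\sigma_l<0\}$, and Theorem 3.4 gives the claim.

In (ii), all $\operatorname{Re}\sigma_l$ are positive, and the $g_l$ are linearly independent. Indeed, suppose that $g_l$ is the first to occur in a linear relation. Divide the relation by $\prod_{j<l}(\overline\sigma_j-x)$ and set $x=\overline\sigma_l$. This shows that the coefficient of $g_l$ is zero, a contradiction. The $g_l$ thus span the polynomials of degree less than $m$, so any $k\le\min(m,n)$ rows of $Z$ are independent. All principal minors of $P$ of these orders are positive, and Theorem 3.3 applies. ∎

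In particular, every definite $\mathscr H$ with simple eigenvalues is Γ-unitarily similar to a matrix in $\mathcal T(I)$: take $q=(\mathscr H+\sigma I)^nv$ with $\sigma>0$. The next section shows that simplicity is also necessary.

## 4. Spectral Theory of the Tridiagonal Form

A block tridiagonal matrix with $2\times2$ blocks may have double eigenvalues. The signature limits their number.

**Theorem 4.1.** *Let $T\in\mathcal T(D)$. Every eigenvalue has multiplicity at most two, and at most $\min\{\nu(D),n-\nu(D)\}$ positive eigenvalues are double. In particular, all eigenvalues are simple if $D=\pm I$.*

*Proof.* Let $y$ be supported on the indices of one eigenvalue. If $y^Ha=y^Hb=0$, then $y^HP=0$, so $y=0$ by Theorem 3.4. Hence the multiplicity is at most two.

For each double eigenvalue $\mu_l>0$ we can therefore choose such a vector $y_l$ with $y_l^Ha=1$ and $y_l^Hb=0$. Then $[y_l^HPy_m]=[1/(\mu_l+\mu_m)]$ is positive definite. So the number of double eigenvalues is at most $n-\nu(P)=n-\nu(D)$. Exchanging $a$ and $b$ gives the bound $\nu(D)$. ∎

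**Theorem 4.2.** *Let $T\in\mathcal T(I)$ with $n\geq 2$. Let $\widehat T$ be obtained by deleting rows and columns $1$ and $n+1$, or rows and columns $n$ and $2n$. Then its positive eigenvalues $\widehat\lambda_j$ satisfy*

$$
\lambda_1<\widehat\lambda_1<\lambda_2<\dots<\widehat\lambda_{n-1}<\lambda_n .
$$

*Proof.* Reversing the order of the indices $1,\dots,n$ in both halves preserves $\mathcal T(I)$, so we consider the first deletion only. Put $E=[e_1,e_{n+1}]$ and $Y=X^{-1}E=\begin{bmatrix}a&b\\\overline b&\overline a\end{bmatrix}$. From $X^{-1}=\Gamma_0X^H\Gamma_0$ we get $E^TX=\operatorname{diag}(1,-1)Y^H\Gamma_0$. Jacobi's identity for complementary minors then gives

$$
\frac{\prod_{j}(\xi^2-\widehat\lambda_j^2)}{\prod_i(\xi^2-\lambda_i^2)}=\det\big(E^T(T-\xi I)^{-1}E\big)=-\det\Big(Y^H\operatorname{diag}\big((\Lambda-\xi I)^{-1},(\Lambda+\xi I)^{-1}\big)Y\Big).
$$

Let $g_{ij}=a_ib_j-a_jb_i$ and $h_{ij}=a_i\overline a_j-b_i\overline b_j$. The $\lambda_i$ are distinct by Theorem 4.1. By the Cauchy–Binet formula, the residue at $\xi=\lambda_i$ is

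$$
\frac{h_{ii}^2}{2\lambda_i}+\sum_{j\ne i}\left(\frac{|g_{ij}|^2}{\lambda_j-\lambda_i}+\frac{|h_{ij}|^2}{\lambda_j+\lambda_i}\right). \tag{4.1}
$$

Theorem 3.4 shows that $P$ is positive definite. Thus $h_{ii}>0$ and $\det P_{\{i,j\}}>0$. Since $h_{ii}h_{jj}=|h_{ij}|^2-|g_{ij}|^2$, the second inequality is the Schwarz–Pick inequality

$$
|g_{ij}|<\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}\,|h_{ij}| .
$$

Every term of (4.1) is therefore positive. As a function of $\xi^2$, the quotient has $n$ simple poles with positive residues. It has a zero between any two consecutive poles, and these are all of its $n-1$ zeros. ∎

Applied to leading sections, Theorem 4.2 shows that the positive Ritz values of consecutive Γ-Lanczos steps interlace strictly whenever $P$ is positive definite. We can also describe all possible spectral data.

**Theorem 4.3.** *For $T\in\mathcal T(I)$, put $\zeta_i=b_i/a_i$ and $w_i=|a_i|^2-|b_i|^2$, where $a,b$ belong to $e_1$. The map $T\mapsto(\lambda_i,\zeta_i,w_i)_{i=1}^n$ is a bijection from $\mathcal T(I)$ onto the set of data satisfying*

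$$
0<\lambda_1<\dots<\lambda_n,\qquad \left[\frac{1-\zeta_i\overline\zeta_j}{\lambda_i+\lambda_j}\right]\text{ positive definite},\qquad w_i>0,\quad\sum_iw_i=1 .
$$

*Proof.* Since $P(T)$ is positive definite and $e_1^H\Gamma_0e_1=1$, the data are defined and satisfy the conditions. They do not depend on the phases of the $x_i$, which we choose so that $a_i>0$. Then

$$
a_i=\big(w_i/(1-|\zeta_i|^2)\big)^{1/2},\qquad b_i=\zeta_ia_i,
$$

and $T$ is the output of the process for $\operatorname{diag}(\Lambda,-\Lambda)$ started from $[a^T,b^H]^T$. This proves injectivity. For arbitrary data satisfying the conditions, the same process completes with all signs positive by Corollary 3.5. Its output has the prescribed data. ∎

## 5. ΓQR Algorithm

### 5.1. Signs and breakdown

**Theorem 5.1.** *Let $T\in\mathcal T(D)$.*

*(i) If an admissible step exists, then $T'\in\mathcal T(D')$ with $\nu(D')=\nu(D)$.*

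*(ii) If $D=\pm I$, every admissible step exists and $D'=D$.*

*(iii) If $T$ has simple eigenvalues, all admissible steps exist if and only if, for each $k$, the nonzero principal minors of $P(T)$ of order $k$ have a common sign.*

*(iv) For every $D\ne\pm I$, some $T\in\mathcal T(D)$ has an admissible step that breaks down.*

*Proof.* Replacing $e_1$ by $p(T)e_1$ multiplies $a_i$ by $p(\lambda_i)$ and $b_i$ by $\pm p(\lambda_i)$. Hence

$$
P(T,p(T)e_1)=p(\Lambda)P(T)p(\Lambda).
$$

This is a congruence, so (i) follows from Lemma 2.4 and Theorem 3.4.

The numbers (3.1) for the new starting vector are

$$
\sum_{|S|=k}\ \prod_{i,j\in S}(\lambda_i+\lambda_j)\,\det P_S\,\prod_{i\in S}y_i,\qquad y_i=p(\lambda_i)^2>0, \tag{5.1}
$$

where $P=P(T)$. Each sum has a nonzero term, because it is nonzero for $p=1$. If its nonzero terms have a common sign, it cannot vanish. This proves sufficiency in (iii). It also proves (ii), since $P$ or $-P$ is then positive definite.

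Suppose instead that two minors of order $k$ have opposite signs. Taking $y_i$ large for $i\in S$, and $y_i=1$ otherwise, makes any prescribed nonzero term dominate. So (5.1) takes both signs on the positive orthant and vanishes somewhere in it. When the $\lambda_i$ are distinct, that point is attained by an even $p$. This proves necessity in (iii).

For (iv), take $G=0$ and $F$ close to a diagonal matrix with distinct positive entries. Then $T$ has simple eigenvalues, and by (3.2) the diagonal of $P(T)$ has entries of both signs. Apply (iii). ∎

An even real polynomial is, up to a constant, a product of the quadratic and quartic filters of [5]. The breakdown in (iv) is therefore reached by finitely many ordinary steps.

### 5.2. Condition number bounds

Absence of breakdown does not by itself prevent hyperbolic transformations from becoming arbitrarily large. A second conserved quantity does.

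**Lemma 5.2.** *Every ΓQR step satisfies $\operatorname{tr}T_{11}'=\operatorname{tr}T_{11}$.*

*Proof.* The upper left block of $RT=T'R$ reads

$$
R_1T_{11}+R_2T_{21}=T'_{11}R_1\mp\overline{T'_{21}}\,\overline R_2 .
$$

The matrices $T_{21},T_{21}'$ are diagonal and $R_2$ is strictly upper triangular. Hence $R_1T_{11}R_1^{-1}-T_{11}'$ is strictly upper triangular, and its trace is zero. ∎

**Theorem 5.3.** *Let $T\in\mathcal T(I)$ and $M=\Gamma_0T$. After any finite sequence of admissible steps, the accumulated transformation $Q$ and the iterate $T'$ satisfy*

$$
\kappa_2(Q)\le\|Q\|_F^2\le\frac{\operatorname{tr}M}{\lambda_{\min}(M)}\le2n\,\kappa_2(M),\qquad \|T'\|_2\le\operatorname{tr}M .
$$

*Proof.* By Theorem 5.1, $Q^H\Gamma_0Q=\Gamma_0$. Thus $Q^{-1}=\Gamma_0Q^H\Gamma_0$ and $\kappa_2(Q)=\|Q\|_2^2$. The matrix $M'=\Gamma_0T'=Q^HMQ$ is positive definite, and Lemma 5.2 gives

$$
\operatorname{tr}M'=2\operatorname{tr}T'_{11}=2\operatorname{tr}T_{11}=\operatorname{tr}M .
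$$

The claims follow from $\lambda_{\min}(M)\|Q\|_F^2\le\operatorname{tr}M'$ and $\|T'\|_2=\|M'\|_2\le\operatorname{tr}M'$. ∎

The bound involves neither the shifts, the number of steps, nor the gaps between eigenvalues.

### 5.3. Convergence theorem

For $T\in\mathcal T(I)$ put $m_l=e_n^TT^{2l}e_n$, $l=0,1,2,3$. These numbers involve only the last four indices of each block. Let $\pi(x)=x^2+c_1x+c_0$ be determined by

$$
m_2+c_1m_1+c_0m_0=0,\qquad m_3+c_1m_2+c_0m_1=0 .
$$

The proof below shows that $\pi$ is well defined and has real zeros. We take as shift a zero $s$ nearest to $m_1$, and perform the step with $p(x)=x^2-s$. If $s$ is an eigenvalue of $T^2$, an eigenvalue has been found exactly and the iteration stops. This always happens when $n=2$.

**Theorem 5.4.** *Let $T\in\mathcal T(I)$ and $n\ge3$. Put $t=\operatorname{tr}T_{11}$ and $g=\min_{i\ne j}|\lambda_i^2-\lambda_j^2|$. Let $\beta^{(k)}$ be the value of $\beta_{n-1}$ after $k$ steps. The iteration never breaks down, and until it stops at an exact eigenvalue:*

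*(i) $\displaystyle \beta^{(k)}\le2^{-(k-1)/6}\,\frac{\lambda_n^2-\lambda_1^2}{4\lambda_1}$ for $k\ge1$;*

*(ii) $\displaystyle \beta^{(k+1)}\le\frac{2t^2}{g\lambda_1}\,(\beta^{(k)})^2$ whenever $\beta^{(k)}\le g/(4t)$.*

*Proof.* Breakdown is excluded by Theorem 5.1. We attach a positive measure to each iterate, and show that it evolves as in the symmetric QR algorithm.

*The measure.* By reversal of the indices, $P(T,e_n)$ is positive definite. The weights $w_i=|a_i|^2-|b_i|^2$ of $e_n$ are thus positive, and they sum to one. Let $\mu$ be the probability measure with mass $w_i$ at $\lambda_i^2$. Then

$$
e_n^H\Gamma_0\,\phi(T^2)e_n=\int\phi\,d\mu
$$

for every function $\phi$ on the spectrum of $T^2$. So the $m_l$ are moments of $\mu$, and $\pi$ is its monic orthogonal polynomial of degree two. Using norms in $L^2(\mu)$, define $\eta_1=\|x-m_1\|$ and $\eta_2=\|\pi\|/\eta_1$. These are off-diagonal entries of the Jacobi matrix of $\mu$, so both are at most $(\lambda_n^2-\lambda_1^2)/2$.

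Row $n$ of $R$ is $\rho e_n^T$ for some $\rho>0$. From $R=\Gamma_0Q^H\Gamma_0\,p(T)$ we get $p(T)Qe_n=\rho e_n$. The measure of $T'$ is therefore

$$
d\mu'=\rho^2(x-s)^{-2}d\mu,\qquad \rho^{-1}=\|(x-s)^{-1}\| . \tag{5.2}
$$

*Comparison of $\eta_1$ with $\beta_{n-1}$.* Applying (2.2) twice gives

$$
(T^2-m_1I)e_n=\beta_{n-1}\big[(\alpha_{n-1}+\alpha_n)e_{n-1}+(\gamma_{n-1}-\gamma_n)e_{n-1}^\#+\beta_{n-2}e_{n-2}\big].
$$

Hence

$$
\eta_1^2=\beta_{n-1}^2\big[(\alpha_{n-1}+\alpha_n)^2-|\gamma_{n-1}-\gamma_n|^2+\beta_{n-2}^2\big].
$$

By (2.1), $M-\lambda_1\Gamma_0$ is positive semidefinite. Its principal submatrices on $\{j,n+j\}$ give $\alpha_j\ge(\lambda_1^2+|\gamma_j|^2)^{1/2}$. By the triangle inequality, the bracket is then at least $4\lambda_1^2$. It is at most $t^2$, because $\beta_{n-2}^2<\alpha_{n-2}\alpha_{n-1}$. Thus

$$
2\lambda_1\beta_{n-1}\le\eta_1\le t\,\beta_{n-1}. \tag{5.3}
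$$

By Lemma 5.2, this holds for every iterate with the same $t$.

*Proof of (i).* We follow the argument of Hoffmann and Parlett [18] for Wilkinson's shift [19]. Write $\pi=(x-s)(x-\tilde s)$. From $\int\pi\,d\mu=0$ we have $|m_1-s|\,|m_1-\tilde s|=\eta_1^2$. Hence $|m_1-s|\le\eta_1\le|m_1-\tilde s|$.

The functions $x-s$ and $\pi$ are orthogonal, and $\|x-s\|^2\le2\eta_1^2$. Their inner products with $(x-s)^{-1}$ are $1$ and $m_1-\tilde s$. Bessel's inequality gives

$$
\rho^{-2}\ge\frac1{2\eta_1^2}+\frac1{\eta_2^2},\qquad\text{so}\qquad \rho^2\le2\eta_1^2,\quad\rho^2\le\frac{\eta_1\eta_2}{\sqrt2}.
$$

Monic orthogonal polynomials have minimal norm. Testing $x-s$ and $(x-s)(x-m_1)$ in $L^2(\mu')$, and using (5.2), yields $\eta_1'\le\rho$ and $\eta_1'\eta_2'\le\rho\eta_1$. Therefore

$$
(\eta_1')^2\eta_2'\le\eta_1^2\eta_2/\sqrt2,\qquad(\eta_1')^3\le\eta_1^2\eta_2 .
$$

After $k$ steps, $\eta_1\le2^{-(k-1)/6}(\lambda_n^2-\lambda_1^2)/2$. Now (5.3) gives (i).

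*Proof of (ii).* Here $\eta_1\le g/4$ by (5.3). Choose $i$ with $|\lambda_i^2-m_1|\le\eta_1$. For $j\ne i$ we have $|\lambda_j^2-m_1|\ge3g/4$, so

$$
\sum_{j\ne i}w_j\le\frac{16\eta_1^2}{9g^2}.
$$

Also $|\lambda_i^2-s|\le g/2\le|\lambda_j^2-s|$, so $|\lambda_j^2-\lambda_i^2|\le2|\lambda_j^2-s|$. By (5.2),

$$
(\eta_1')^2\le\int(x-\lambda_i^2)^2d\mu'\le4\rho^2\sum_{j\ne i}w_j\le\frac{16\,\eta_1^4}{g^2}.
$$

Combining this with (5.3) gives (ii). ∎

At every step, $m_1$ lies within $t\beta_{n-1}$ of some $\lambda_i^2$. Once $\beta_{n-1}$ is negligible, deleting rows and columns $n$ and $2n$ leaves a smaller matrix in $\mathcal T(I)$, to which the same results apply.

## 6. Examples

The first three examples are computed exactly and show that the hypotheses are needed.

**Example 6.1 (the signs move).** Let $\mathscr H=\operatorname{diag}(1,2,-1,-2)$, $\Gamma=\Gamma_0$ and $q=(2,1,0,2)^T$. Then

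$$
P=\begin{bmatrix}2&2/3\\2/3&-3/4\end{bmatrix},\qquad\tau_1=1,\qquad\tau_2=-140,
$$

so $D=\operatorname{diag}(1,-1)$. For the starting vector $\mathscr Hq$ we get $\tau_1=-8$ and $\tau_2=-560$. One unshifted ΓQR step therefore gives $D'=\operatorname{diag}(-1,1)$: the signs change places and their count is preserved. The step with $p(x)=x^2-s$ breaks down when $4(1-s)^2=3(4-s)^2$, that is, for $s=-8\pm6\sqrt3$.

**Example 6.2 (definiteness is needed).** Keep $q$, and take the indefinite matrix $\mathscr H=\operatorname{diag}(1,-2,-1,2)$. The second vector to be normalized is $z=(14,-12,-16,8)^T$, with $z^H\Gamma_0z=20$. Hence $D=I$.

The vector $\mathscr Hq=(2,-2,0,4)^T$ has $\Gamma_0$-square $-8$. Starting from it, the second vector is a multiple of $(7,3,8,2)^T$, whose $\Gamma_0$-square is $-10$. One unshifted step thus turns $D=I$ into $D'=-I$. The shifts $s=-8\pm6\sqrt3$ again cause breakdown, although $D=I$.

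**Example 6.3 (mixed signs allow double eigenvalues).** Let $D=\operatorname{diag}(1,-1)$, $G=0$ and $F=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$. Then $T\in\mathcal T(D)$ has the double eigenvalues $\pm\sqrt3$, so the bound in Theorem 4.1 is attained.

**Example 6.4 (a source of matrices in $\mathcal T(I)$).** Consider the one-dimensional bosonic Bogoliubov–de Gennes operator

$$
\begin{bmatrix}L&\Delta\\-\overline\Delta&-L\end{bmatrix},\qquad L=-\frac{d^2}{dx^2}+U(x),
$$

with real $U$ and an arbitrary complex function $\Delta$. Discretize it by three-point differences with Dirichlet conditions, and alternate the signs of the basis vectors. If the discrete energy matrix is positive definite, the result lies in $\mathcal T(I)$. Its excitation energies are then simple, and Theorems 4.2–5.4 apply to it with $D=I$ and no preliminary reduction.

## 7. Conclusions

For a definite BSEP, the signs generated by a completed Γ-Lanczos process record the inertia of a Pick matrix, and the ΓQR iteration conserves that inertia. When all signs are positive, the tridiagonal form has the main properties of a Jacobi matrix, and the ΓQR iteration is free of breakdown, uniformly conditioned and globally convergent with the shift of Section 5.3.

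The algorithmic results concern the iteration on $\mathcal T(I)$. Theorem 3.6 shows that every definite matrix with simple eigenvalues can be reduced to this class, but it uses a filter of degree $n$, and we have not bounded the condition number of that reduction. A numerically stable reduction to $\mathcal T(I)$ and a rounding error analysis of the iteration remain open.

## References

[1] M. Shao, F. H. da Jornada, C. Yang, J. Deslippe, S. G. Louie, Structure preserving parallel algorithms for solving the Bethe–Salpeter eigenvalue problem, Linear Algebra Appl. 488 (2016) 148–167.

[2] M. Shao, F. H. da Jornada, L. Lin, C. Yang, J. Deslippe, S. G. Louie, A structure preserving Lanczos algorithm for computing the optical absorption spectrum, SIAM J. Matrix Anal. Appl. 39 (2018) 683–711.

[3] X. Shan, M. Shao, A structure-preserving LOBPCG algorithm for the Bethe–Salpeter eigenvalue problem, arXiv:2603.07910.

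[4] T. Li, R.-C. Li, W.-W. Lin, A symmetric structure-preserving ΓQR algorithm for linear response eigenvalue problems, Linear Algebra Appl. 520 (2017) 191–214.

[5] Z.-C. Guo, T. Li, Y.-Y. Zhou, Structure-preserving ΓQR and Γ-Lanczos algorithms for Bethe–Salpeter eigenvalue problems, J. Comput. Appl. Math. (2018), doi:10.1016/j.cam.2018.03.010, arXiv:1801.00884.

[6] A. Bunse-Gerstner, Matrix factorizations for symplectic QR-like methods, Linear Algebra Appl. 83 (1986) 49–77.

[7] Y. Kodama, V. U. Pierce, The Pfaff lattice on symplectic matrices, arXiv:0802.2288.

[8] P. Benner, H. Faßbender, D. S. Watkins, Two connections between the SR and HR eigenvalue algorithms, Linear Algebra Appl. 272 (1998) 17–32.

[9] D. S. Watkins, L. Elsner, Convergence of algorithms of decomposition type for the eigenvalue problem, Linear Algebra Appl. 143 (1991) 19–47.

[10] R. Bhatia, T. Jain, On symplectic eigenvalues of positive definite matrices, J. Math. Phys. 56 (2015) 112201.

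[11] Z. Bai, R.-C. Li, Minimization principles for the linear response eigenvalue problem I: Theory, SIAM J. Matrix Anal. Appl. 33 (2012) 1075–1100.

[12] H. Gupta, L. Hogben, B. Shader, T. W. H. Wong, The inverse symplectic eigenvalue problem of a graph, arXiv:2601.11912.

[13] F. R. Gantmacher, M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, AMS Chelsea, 2002.

[14] A. C. Antoulas, B. D. O. Anderson, On the scalar rational interpolation problem, IMA J. Math. Control Inform. 3 (1986) 61–88.

[15] M. Ishikawa, M. Wakayama, Minor summation formula of Pfaffians, Linear Multilinear Algebra 39 (1995) 285–305.

[16] J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

[17] T. Kailath, A. H. Sayed, Displacement structure: theory and applications, SIAM Rev. 37 (1995) 297–386.

[18] W. Hoffmann, B. N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM J. Numer. Anal. 15 (1978) 929–937.

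[19] J. H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra Appl. 1 (1968) 409–420.
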